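# Free Measurements in Handovers with Independent Cells: Near-Optimal Regret Against the Best Adaptive Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

A fast-moving user can measure only a few neighboring cells before it must hand over. Li et al. (2020) proposed learning the measurement sequence with the help of additional, risk-free measurements, but bounded the regret only when a single cell is measured. We determine what such measurements are worth. There are $K$ independent cells with arbitrary unknown distributions on $[0,1]$, and each user has a deadline of at most $k$ measurements. The comparator knows the distributions and measures adaptively until the deadline. The learner may take $s\le k$ more measurements.

If the deadline laws are announced, or are unknown but common to all users, the minimax regret over $T$ users is $\min\{T,\sqrt{KT},Kk/s\}$ up to a factor polylogarithmic in $KT$. The lower bound assumes $K\ge64k$. If the deadlines are arbitrary and unannounced, and $s\ge1$, a second algorithm has regret $O(K(k/s)^2\log K)$ against the best single adaptive policy, at every horizon. Neither bound involves gaps, support sizes or smoothness. Both algorithms may take time exponential in $k$.

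## 1 Introduction

On a high-speed train, a phone has little time to find its next base station. It measures neighboring cells one at a time while its serving signal fades, and then connects to the best cell it has found. Li et al. (2020) report that up to 12.6% of such handovers fail, mostly because they come too late. They propose learning *when* to measure and in *what sequence*.

Their sequencing algorithm uses a feature of the radio channel. The serving signal changes by a bounded amount per measurement, so some further measurements are known to be safe. Such a *free* measurement supplies a sample for learning, and it may also find a better cell for the current user. They leave the regret of the general sequencing problem open.

We solve this problem, up to logarithms, in a model with independent cells and a measurement deadline. Our comparator is the exact optimal adaptive policy, which chooses each cell after seeing the earlier results. It makes at most $k$ measurements, and the learner has $s\le k$ free ones in addition. We prove three results.

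- **A near-optimal rate.** If deadline laws are announced, or unknown and common, *Optimistic-Plan* has regret $\tilde O(\min\{\sqrt{KT},Kk/s\})$.
- **A horizon-free bound.** For arbitrary unannounced deadlines and $s\ge1$, *Shadow-Hedge* has regret at most $25K(k/s)^2\ln K$ against the best single adaptive policy.
- **A lower bound.** For $K\ge 64k$, every learner has regret $\Omega(\min\{T,\sqrt{KT},Kk/s\})$ on some instance.

Thus one free measurement removes the $\sqrt T$ cost of learning an optimal adaptive policy. With $\varepsilon k$ free measurements, the cost over a long horizon is $K/\varepsilon$ up to logarithms. Earlier horizon-free guarantees from a few extra probes compete with a single arm (Bhaskara et al. 2023; Guan 2026).

## 2 Learning the Measurement Sequence Today

In 4G/5G, the serving cell gives the user a list of neighbors, receives measurement reports, and selects a target. The Opportunistic Thompson Sampling algorithm of Li et al. chooses the order of measurement from a posterior distribution. It keeps measuring while doing so is safe.

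**What is known about the regret?** With one measurement per user, the problem is an ordinary bandit. With several, the best next cell depends on what has already been found. After a good result it pays to try a risky cell, and after a bad result a dependable one. Competing with such policies costs order $\sqrt T$ in the worst case when budgets are equal. Extra information does not remove this cost: already for $k=1$, it persists if all values are revealed after each handover.

**Challenge: estimation errors must cancel.** We want the improvement from free measurements to pay for the learner's mistakes. The usual analysis of optimism bounds the mistakes by the error in the estimated value of the policy. That error can be much larger than the improvement. For example, a noisy cell that every good policy measures makes the value hard to estimate, yet offers nothing to a free measurement. Its error must cancel between learner and comparator. The difficulty is that two adaptive policies reach this cell at different times, on different events, and with different continuations.

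## 3 Problem Formulation

There are $K\ge2$ cells and $T\ge2$ users. Measuring cell $i$ for user $t$ reveals $X_{t,i}\in[0,1]$, the probability that a handover to it succeeds. This presumes that the map from signal strength to success probability is known. The values are independent over users and cells, and $X_{t,i}$ has an arbitrary unknown distribution function $F_i$. We write $F$ for the product law.

| Notation | Meaning |
|---|---|
| $k$ | largest deadline, $1\le k\le K$ |
| $s$ | number of free measurements, $0\le s\le k$ |
| $D_t,\ \nu_t$ | deadline of user $t$, and its law |
| $v_t(\pi)$ | expected reward of policy $\pi$ for user $t$ |
| $L$ | $\ln(2KT^3)$ |

### 3.1 When Does Measurement End?

User $t$ has a deadline $D_t\in\{1,\dots,k\}$ with law $\nu_t$. The laws are fixed in advance, and the deadlines are independent of each other and of the cell values. The learner is told that the deadline has arrived just after measurement $D_t$. It may then measure $s$ more cells. Its reward $r_t$ is the largest measured value, and it sees only the values it measures.

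In the terms of Li et al., the serving signal changes by less than $c$ per measurement and is safe above a level $M$. A deadline triggered when it crosses $M+(s+1)c$ therefore leaves $s$ safe measurements. Our model idealizes the serving link as failure-free up to that point.

### 3.2 What Sequence Do We Compete With?

An *adaptive policy* chooses each new cell as a function of the cells and values seen so far for the current user. It takes no free measurements. Let $v_t(\pi)$ be the expected maximum of its first $D_t$ values. Define

$$
\mathrm{Reg}(T)=\sum_{t=1}^T\max_\pi v_t(\pi)-\mathbb E\sum_{t=1}^T r_t,
\qquad
\mathrm{Reg}^{\rm fix}(T)=\max_\pi\sum_{t=1}^T v_t(\pi)-\mathbb E\sum_{t=1}^T r_t .
$$

The two coincide when all $\nu_t$ are equal. For $D_t\equiv k$, the comparator is the optimum of the adaptive ProbeMax problem.

## 4 Algorithms

### 4.1 Near-Optimal Rate: Optimistic-Plan

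Fix a product law $G$ and a deadline law. Put $\beta_n=\mathbb P(D=n\mid D\ge n)$, with $\beta_n=1$ if this is undefined. Suppose the set $S$ has been measured and its best value is $z$. The optimal value is $V_G(S,z)=z$ if $|S|=k$, and otherwise

$$
V_G(S,z)=\beta_{|S|}\,z+(1-\beta_{|S|})\max_{i\notin S}\mathbb E_{X\sim G_i}V_G(S\cup\{i\},z\vee X).
$$

Let $\pi_G$ choose the first maximizing cell at every state, and put $\mathrm{OPT}_G=V_G(\emptyset,0)$.

We use the Hellinger distance between Bernoulli laws,

$$
d(a,b)^2=(\sqrt a-\sqrt b)^2+(\sqrt{1-a}-\sqrt{1-b})^2 .
$$

Suppose cell $i$ has $N_i$ past samples, with empirical distribution function $\hat F_i$. Define

$$
\tilde F_i(u)=\min\{a\in[0,1]:N_i\,d(a,\hat F_i(u))^2\le L\}\quad(0\le u<1),\qquad \tilde F_i(1)=1 .
$$

The minimum is nondecreasing in $\hat F_i(u)$, so $\tilde F_i$ is a distribution function. If $N_i=0$, it is the point mass at $1$.

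**Algorithm 1: Optimistic-Plan.** For each user $t$:

1. Form $\tilde F$. Plan with $\nu_t$ if it is announced, and otherwise with the empirical law of past deadlines (any law for $t=1$).
2. Follow $\pi_{\tilde F}$ until the deadline. Let $S$ be the measured set and $R$ its best value.
3. Measure a set $C$ of at most $s$ cells outside $S$ that maximizes $\int_R^1\big(1-\prod_{i\in C}\tilde F_i(u)\big)\,du$.
4. Hand over to the best measured cell, and record all measured values.

### 4.2 Arbitrary Deadlines: Shadow-Hedge

Let $s\ge1$, $m=\lceil K/s\rceil$ and $\theta=s/(4k)$. Partition the cells into $m$ groups of size at most $s$. A *survey* uses the free measurements of $m$ users, one group per user, and produces a vector with law $F$. If a surveyed cell was already measured for that user, its value is reused.

A *history* $H$ is a sequence of distinct cells with their values. It is *complete* if it has length $k$. For a complete history, let $R_t(H)$ be the maximum of its first $D_t$ values. The algorithm maintains a randomized policy $\pi_b(i\mid H)$, with $\pi_1$ uniform on the unmeasured cells.

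**Algorithm 2: Shadow-Hedge.** Use the first $m$ users to survey a vector $\zeta$. Then proceed in blocks $b=1,2,\dots$ of $2m$ users.

1. Every user in the block follows $\pi_b$ until its deadline.
2. A fair coin selects the first or second half of the block. That half surveys a vector $\xi_b$.
3. Each other user, having measured a set $S$, simulates a *shadow run* of $\pi_b$ for $D_t$ steps with fresh randomness. The simulation uses the observed values on $S$ and the values of $\zeta$ elsewhere. Among the cells outside $S$ that it visits, the user measures a uniformly random $s$-subset, or all of them if there are fewer than $s$.
4. After the block, put $f_b=\frac1{2m}\sum_{t\in\text{block }b}R_t$ and
$$
W_b(H)=\theta^{-1}\ln\mathbb E\,e^{\theta f_b(\bar H)} .
$$
Here $\bar H$ completes $H$ by following $\pi_b$ and reading new values from $\xi_b$. The expectation is only over the choices of $\pi_b$.
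5. For every incomplete $H$ and unmeasured $i$, set
$$
\pi_{b+1}(i\mid H)=\pi_b(i\mid H)\exp\big(\theta[W_b(H,(i,\xi_{b,i}))-W_b(H)]\big).
$$

These probabilities sum to one by the definition of $W_b$. They can be evaluated on demand by a finite recursion.

## 5 Regret Analysis

We read $Kk/s$ as infinite when $s=0$.

### 5.1 Optimistic-Plan

**Theorem 5.1.** *In the model of Section 3, suppose that either each $\nu_t$ is announced before user $t$, or all $\nu_t$ equal one unknown law. Then Optimistic-Plan satisfies*

$$
\mathrm{Reg}(T)\le C_0\,L^6\min\Big\{\sqrt{KT},\ \frac{Kk}{s}\Big\}
$$

*for an absolute constant $C_0$.*

Appendix A gives the proof. The idea is to build a common reference for the two policies, one quality level at a time.

At level $u$, consider the runs in which the learner finds nothing better than $u$. At most $2k$ cells are measured in at least half of these runs, and they form the reference. Every other cell is often still available when it is needed. If such a cell has a substantial chance of exceeding $u$, free measurements can collect a substantial gain. It follows that the learner's distance from the reference is $\tilde O(k/s)$ times the gain that it expects from them.

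After subtracting the reference, the optimal value is still monotone in each new observation. One-dimensional confidence bands then control the distance to the reference up to a small *relative* error. The gain pays for this error.

### 5.2 Shadow-Hedge

**Theorem 5.2.** *In the model of Section 3, let $s\ge1$ and let the laws $\nu_t$ be arbitrary and unannounced. Shadow-Hedge, which does not use $T$, satisfies*

$$
\mathrm{Reg}^{\rm fix}(T)\le 25\,K\,(k/s)^2\ln K\qquad\text{for every }T .
$$

Appendix B gives the proof. There are infinitely many histories, but the comparator visits only $k$ of them in a run, and each costs $\theta^{-1}\ln K$. The remaining cost is the variance caused by the learner's own randomization. The shadow run recovers it as a gain.

### 5.3 Lower Bound

**Theorem 5.3.** *Let $K\ge64k$, $0\le s\le k$ and $D_t\equiv k$. For every $T$ and every learner, there are independent Bernoulli cells for which*

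$$
\mathrm{Reg}(T)=\mathrm{Reg}^{\rm fix}(T)\ge2^{-17}\min\Big\{T,\ \sqrt{KT},\ \frac{Kk}{s}\Big\}.
$$

Appendix C gives the proof. About $k$ hidden cells are better than the rest, by a relative margin too large for $s$ ordinary cells to make up. All success probabilities are scaled so that finding these cells takes the whole horizon.

## 6 Related Work

Extra probes were used to obtain horizon-free regret by Bhaskara et al. (2023), who proved an $O(K^2)$ bound with three probes against the best of $K$ independent arms. Guan (2026) obtained the optimal $O(K)$ with two probes, including for adversarial rewards. For $k=1$, his result is sharper than ours. The principle that the surplus from probing can pay for learning comes from these works. Treating whole policies as their arms would need $s=k$ and a finite policy class, and would give a bound proportional to the size of that class. Falck and Orton (2022) compete with the best fixed set under full feedback, obtaining logarithmic regret with a budget larger by a factor $\ln^2T$.

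For known distributions, adaptive ProbeMax has approximation schemes (Fu, Li, and Xu 2018; Segev and Singla 2021). For unknown distributions and equal budgets, Agarwal et al. (2023) give $\sqrt T$-type regret for monotone stochastic problems. Zhuo and Nagarajan (2026) and Hu and Ghuge (2026) give near-optimal bounds in that framework. Our contribution is the regime $s\ge1$.

Cascading bandits (Kveton et al. 2015) cover binary values and have been applied to neighbor lists (Wang et al. 2020). Our lower bound uses the small-probability instances of Vial et al. (2022). Degenne, Garcelon, and Perchet (2018) study free observations that supply information but no reward, and their bounds depend on gaps. Simchowitz, Jamieson, and Recht (2016) show that dependence between arms can force a search over all subsets.

We borrow several tools. Stochastically dominating estimates appear in Chen et al. (2016) and Agarwal et al. (2023), and Hellinger comparisons for monotone problems in Guo et al. (2021). Summing conditional variances and subtracting a reference value are familiar in reinforcement learning (Azar, Osband, and Munos 2017; Zhang, Zhou, and Ji 2020). Shadow-Hedge combines weight pushing (Takimoto and Warmuth 2003) with experts at each state (Even-Dar, Kakade, and Mansour 2009). Lemma A.4 is a known decoupling inequality (Hitczenko 1988; see also Bradac, Singla, and Zuzic 2019).

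## 7 Conclusion

For independent cells, $K\ge64k$, and announced or common deadline laws, $s\le k$ free measurements make the cost of learning the optimal adaptive sequence $\min\{T,\sqrt{KT},Kk/s\}$, up to logarithms. One free measurement gives bounded regret against the best single adaptive policy, even with arbitrary deadlines.

We have not shown that the rate $Kk/s$ is attainable with no dependence on $T$, or with arbitrary unannounced deadlines. In those cases our bounds differ by a factor $O((k/s)\log K)$. Efficient planning and a serving link whose risk grows gradually also remain open. The constants are not optimized, and we report no experiments.

## Appendix A. Proof of Theorem 5.1

Throughout, $\eta\in(0,1/6]$ is a parameter of the analysis. Note that $L\ge3$ and $\ln T\le L/3$. Empty products equal $1$, and empty maxima equal $0$.

### A.1 Preliminary lemmas

**Lemma A.1.** *Before each user, with probability at least $1-1/T$, all $i$ and $u$ satisfy*

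$$
\tilde F_i(u)\le F_i(u),\qquad d(F_i(u),\tilde F_i(u))^2\le\delta_i:=\min\{2,4L/N_i\}. \tag{1}
$$

*Proof.* The successive observations of a cell are i.i.d. Represent the first $N$ as quantiles of uniform variables with empirical distribution function $\hat U$. Then $\hat F_i(u)=\hat U(F_i(u))$.

For $1\le j\le N$, let $a_j<j/N$ solve $N\,\mathrm{kl}(j/N,a_j)=L$. Suppose some $a$ has $\hat U(a)=j/N>a$ and $N\,\mathrm{kl}(j/N,a)>L$. Then $\hat U(a_j)\ge j/N$, which has probability at most $e^{-L}$ by Chernoff's bound. Downward deviations are symmetric. A union bound over $i$, $N\le T$ and $j$ costs at most $2KT^2e^{-L}=1/T$.

Since $d^2\le\mathrm{kl}$, outside this event $F_i(u)$ is feasible in the definition of $\tilde F_i(u)$. The triangle inequality and $d^2\le2$ give (1). ∎

If $d(a,b)^2\le\delta$, then

$$
|a-b|\le2\sqrt{a(1-a)\delta}+\delta\le\eta\,a(1-a)+2\delta/\eta,
\qquad b\le2a+2\delta. \tag{2}
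$$

For the first bound, let $p,q$ be the Bernoulli laws with means $a,b$, and put $e_x=\sqrt{q_x}-\sqrt{p_x}$. Then $b-a=\sum_{x\in\{0,1\}}(x-a)e_x(2\sqrt{p_x}+e_x)$, and Cauchy–Schwarz applies. The last bound follows from $\sqrt b\le\sqrt a+\sqrt\delta$.

**Lemma A.2.** *Under (1), every nondecreasing 1-Lipschitz function $\varphi$ on $[0,1]$ satisfies*

$$
0\le\mathbb E_{\tilde F_i}\varphi-\mathbb E_{F_i}\varphi\le\eta\,\mathrm{Var}_{F_i}\varphi+6L\delta_i/\eta .
$$

*Proof.* The difference is the integral of $\mathbb P_{F_i}(\varphi\le v)-\mathbb P_{\tilde F_i}(\varphi\le v)$ over the range of $\varphi$. Each set $\{\varphi\le v\}$ is an interval $[0,x]$, so the integrand is nonnegative.

Put $\psi(y)=\mathbb P_{F_i}(|\varphi-\mathbb E_{F_i}\varphi|\ge y)$. By (2), the integral is at most $\delta_i+4\sqrt{\delta_i}\int_0^1\sqrt{\psi(y)}\,dy$. Split at $y=T^{-1/2}$ and use Cauchy–Schwarz with $\int y\psi(y)\,dy=\frac12\mathrm{Var}_{F_i}\varphi$. This gives

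$$
\int_0^1\sqrt{\psi(y)}\,dy\le T^{-1/2}+\tfrac12\sqrt{\mathrm{Var}_{F_i}\varphi\cdot\ln T}.
$$

Since $\delta_i\ge1/T$, the difference is at most $5\delta_i+2\sqrt{\delta_iL\,\mathrm{Var}_{F_i}\varphi}$. The AM–GM inequality finishes the proof. ∎

**Lemma A.3.** *Let $m_G(S,u)=\min\prod_{i\in A}G_i(u)$, over sets $A$ of at most $k$ cells outside $S$. Under $G$, any adaptive procedure measuring at most $k$ cells outside $S$ sees only values $\le u$ with probability at least $m_G(S,u)$. Moreover, for $z\le z'$,*

$$
\int_z^{z'}m_G(S,u)\,du\le V_G(S,z')-V_G(S,z)\le z'-z .
$$

*Proof.* Induct on the budget. Measuring $i$ first gives probability at least $G_i(u)$ times the minimum product for the remaining cells and budget. This is itself an admissible product, which proves the first claim.

For a fixed continuation policy with maximum $R'$, we have $\mathbb E[z'\vee R'-z\vee R']=\int_z^{z'}\mathbb P(R'\le u)\,du$. This lies between the two stated bounds. Taking suprema over continuation policies preserves both. ∎

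**Lemma A.4.** *Let $X,X'$ be independent vectors with the same product law. Let $A$ be the set of coordinates read by an adaptive procedure that sees only $X$. Then for $z\ge0$,*

$$
\mathbb E\big(\max_{i\in A}X_i-z\big)^+\le2\,\mathbb E\big(\max_{i\in A}X'_i-z\big)^+ .
$$

*Proof.* Fix $u$, and reveal the pair $(X_i,X_i')$ whenever the procedure reads $i$. At the first step where either member exceeds $u$, symmetry gives $X_i'>u$ with conditional probability at least $1/2$. Hence $\mathbb P(\max_AX>u)\le2\,\mathbb P(\max_AX'>u)$. Integrate over $u>z$. ∎

### A.2 The regret for one user

Fix $\tilde F$ satisfying (1) and a deadline law. Plan with that law, and run $\pi_{\tilde F}$ with that law and with values drawn from $F$. Let $S$ be the set measured by the deadline and $R$ its best value. Define

$$
q_i=\mathbb P(i\in S),\qquad h=\sum_iq_i\delta_i,\qquad
\gamma=\mathbb E\max_{A\cap S=\emptyset,\ |A|\le2k}\int_R^1\Big(1-\prod_{i\in A}\tilde F_i(u)\Big)du .
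$$

Thus $\gamma\le1$ is the optimistic gain from $2k$ further measurements.

**Proposition A.5.** $\ \mathrm{OPT}_F-\mathbb ER\le8\eta L^3\gamma+5L^2/T+20Lh/\eta$.

*Proof.* **Step 1: the reference.** Let $P(u)=\mathbb P(R\le u)$ and $J=\lceil\log_2T\rceil$, so that $J+1\le L$. Put $u_0=1$, and for $1\le j\le J$ put

$$
u_j=\min\{u\in[0,1]:P(u)\ge2^{-j}\},\qquad B_j=\{i:\mathbb P(i\in S\mid R\le u_j)\ge\tfrac12\}.
$$

Since $|S|\le k$, we have $|B_j|\le2k$. On the *band* $[u_j,u_{j-1})$ we have $P(u)\le2P(u_j)$. For $u$ in this band, set

$$
B(u)=B_j,\qquad\kappa(u)=\min_{A\cap B_j=\emptyset,\ |A|\le k}\ \prod_{i\in A}\tilde F_i(u).
$$

For $u<u_J$, set $B(u)=\emptyset$ and $\kappa(u)=0$. For $G\in\{F,\tilde F\}$, define

$$
\rho_0^G(u)=\kappa(u)\prod_{i\in B(u)}G_i(u).
$$

Split any set of at most $k$ cells into its parts inside and outside $B(u)$. Since $G_i\ge\tilde F_i$, this shows that for every $S'$,

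$$
m_G(S',u)\ge\kappa(u)\prod_{i\in B(u)\setminus S'}G_i(u). \tag{3}
$$

In particular, $\rho_0^F(u)\le P(u)$ by Lemma A.3.

The event $\{i\in S\}$ is independent of $X_i$. For $i\in B_j$ and $u$ in band $j$, it follows that $q_iF_i(u)\ge\mathbb P(i\in S,R\le u_j)\ge P(u)/4>0$. Therefore

$$
P(u)\sum_{i\in B(u)}\frac{\delta_i}{F_i(u)}\le4h. \tag{4}
$$

Finally, define

$$
\ell=\int_0^1(P-\rho_0^F)\,du\ge0,\qquad
\ell_G=1-\mathrm{OPT}_G-\int_0^1\rho_0^G\,du,\qquad
\Phi=\int_0^1(1-\kappa)P\,du .
$$

The quantity to be bounded is $\mathrm{OPT}_F-\mathbb ER=\ell-\ell_F\ge0$.

**Step 2: the reference is close.** We claim that

$$
\max\{\ell,\Phi\}\le2L^2\gamma+L/T. \tag{5}
$$

Fix $u$ in band $j$, and let $A$ attain $\kappa(u)$. Toss auxiliary independent coins with success probabilities $1-\tilde F_i(u)$ for $i\in A$. Some coin succeeds with probability $1-\kappa(u)$. Given this and $R\le u_j$, the first successful index lies outside $S$ with probability at least $1/2$, because $A\cap B_j=\emptyset$. Using $A\setminus S$ in the definition of $\gamma$, we get

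$$
\gamma\ge(u-u_j)\,\mathbb E\Big[\mathbf 1\{R\le u_j\}\Big(1-\prod_{i\in A\setminus S}\tilde F_i(u)\Big)\Big]
\ge\tfrac14(u-u_j)(1-\kappa(u))P(u).
$$

So $(1-\kappa)P\le\min\{1,4\gamma/(u-u_j)\}$ on the band, and its integral there is at most $1/T+4\gamma\ln T$. Below $u_J$ we have $P<1/T$. Hence $\Phi\le L/T+\frac43L^2\gamma$.

On band $j$ we also have

$$
P(u)-\rho_0^F(u)\le(1-\kappa(u))P(u)+\mathbb P\big(R\le u<\max_{i\in B_j}X_i\big).
$$

The last term equals $\mathbb E[\mathbf 1\{R\le u\}(1-\prod_{i\in B_j\setminus S}F_i(u))]$, whose integral is at most $\gamma$. Below $u_J$, $P-\rho_0^F=(1-\kappa)P$. Thus $\ell\le\Phi+J\gamma$, which proves (5).

**Step 3: a monotone potential.** Along any run, define a process $\rho^G(u)$ starting at $\rho_0^G(u)$. Suppose cell $i\in B(u)$ is measured while the best *previous* value is at most $u$. Then replace its factor $G_i(u)$ by $\mathbf 1\{X_i\le u\}$. In all other cases leave $\rho^G(u)$ unchanged. A subscript $\infty$ denotes the value at the end of the run.

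For every policy, $\rho^G(u)$ is a martingale under $G$, and $\rho^F(u)$ is a supermartingale under $\tilde F$. Also $\rho^{\tilde F}(u)\le\rho^F(u)$ on every run.

A run alternates between measurements and checks for the deadline. Let $\mathcal V_G$ be the optimal expected final reward under $G$ at the current point. It equals $V_G(S',z)$ just after a measurement, where $S'$ is the measured set and $z$ its best value. It equals the run's maximum $R'$ at the end. Put

$$
Z^G=1-\mathcal V_G-\int_0^1\rho^G(u)\,du\in[-1,1].
$$

Then $Z_0^G=\ell_G$, and $Z^G$ is a martingale when $\pi_G$ is run under $G$. We need two further properties.

*(a) Given the past, the value of $Z^G$ after measuring $i$ is a nonincreasing 1-Lipschitz function of $X_i$.*

Let $z$ be the previous best value, and let $S'$ be the measured set including $i$. The function is constant on $[0,z]$. Now raise $X_i$ from $x$ to $x'$, where $z\le x<x'$. The integral of $\rho^G$ decreases by

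$$
\int_x^{x'}\mathbf 1\{i\in B(u)\}\,\kappa(u)\prod_{l\in B(u)\setminus S'}G_l(u)\,du .
$$

By (3) and Lemma A.3, $\mathcal V_G$ increases by at least this amount and by at most $x'-x$. This proves (a).

*(b) Write $Z_\infty^G=U_1-U_2$, where*

$$
U_1=\int_{R'}^1(1-\rho_\infty^G)\,du\ge0,\qquad U_2=\int_0^{R'}\rho_\infty^G\,du\ge0 .
$$

*For any policy, with values drawn from either $G'\in\{F,\tilde F\}$, we have $\mathbb EU_2\le\Phi$.*

It suffices to treat $G=F$ and levels $u\ge u_J$. Consider a state with best value at most $u$, measured set $S'$, at most $n$ measurements left, and $\rho^F(u)=a$. Let $\kappa_n(S')$ be the smallest product of $\tilde F_i(u)$ over sets of at most $n$ cells outside $S'\cup B(u)$. We show by induction on $n$ that

$$
\mathbb E[\mathbf 1\{R'>u\}\rho_\infty^F(u)\mid\text{state}]\le a(1-\kappa_n(S')).
$$

If the run stops, the left side is zero. Otherwise it measures some cell $i$. Write $\kappa'=\kappa_{n-1}(S'\cup\{i\})$.

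- If $i\in B(u)$, the left side is at most $a\,\frac{G'_i(u)}{F_i(u)}(1-\kappa')\le a(1-\kappa_n(S'))$.
- If $i\notin B(u)$, it is at most $a(1-G'_i(u))+aG'_i(u)(1-\kappa')=a(1-G'_i(u)\kappa')\le a(1-\kappa_n(S'))$.

At the start of the run, the bound is $\rho_0^F(1-\kappa)\le P(1-\kappa)$. Integrating over $u$ proves (b).

**Step 4: the learner's policy under the true law.** Run $\pi_{\tilde F}$ under $F$, and consider $Z=Z^{\tilde F}$. Deadline checks have zero drift. By (a) and Lemma A.2, the drift when measuring $i$ is nonnegative, and is at most $\eta$ times the conditional variance plus $6L\delta_i/\eta$.

Let $\mu=\mathbb EZ_\infty-\ell_{\tilde F}$ be the expected total drift, and let $\Sigma$ be the expected sum of conditional variances. Then

$$
\mu\le\eta\Sigma+6Lh/\eta .
$$

Since $Z\ge-1$, each step increases $Z^2$ in expectation by at least its variance minus twice its drift. Using (b),

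$$
\Sigma\le\mathbb EZ_\infty^2+2\mu\le\mathbb E(U_1+U_2)+2\mu\le\ell_{\tilde F}+2\Phi+3\mu .
$$

As $\eta\le1/6$, we obtain $\mu\le2\eta(\ell_{\tilde F}+2\Phi)+12Lh/\eta$.

Moreover, $\mathbb E\rho_\infty^{\tilde F}\le\mathbb E\rho_\infty^F=\rho_0^F$, so $\mathbb EZ_\infty\ge\ell$ and $\ell-\ell_{\tilde F}\le\mu$. Therefore

$$
\ell-\ell_{\tilde F}\le2\eta(\ell+2\Phi)+12Lh/\eta. \tag{6}
$$

Indeed, (6) follows from the bound on $\mu$ if $\ell_{\tilde F}\le\ell$, and is trivial otherwise.

**Step 5: the optimal policy under the optimistic law.** Now run $\pi_F$ under $\tilde F$. By (a) and (1), $Z^F$ is a supermartingale. Thus $\mathbb EZ_\infty^F\le\ell_F\le\ell$, and (b) gives $\mathbb EU_1\le\ell+\Phi$. Since $\mathbb ER'\le\mathrm{OPT}_{\tilde F}$ and $\mathbb E\rho_\infty^{\tilde F}=\rho_0^{\tilde F}$,

$$
\ell_{\tilde F}\le1-\mathbb ER'-\int_0^1\mathbb E\rho_\infty^{\tilde F}\,du\le\ell_F+\int_0^1\mathbb E\big[\rho_\infty^F-\rho_\infty^{\tilde F}\big]du .
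$$

Fix $u$ and write $a=\rho_\infty^F(u)$. If $a=0$, the difference in brackets is zero. Otherwise let $A\subseteq B(u)$ index the factors that were never replaced. By (2), and since $a\le\prod_{i\in A}F_i(u)$,

$$
a-\rho_\infty^{\tilde F}(u)\le a\sum_{i\in A}\frac{F_i(u)-\tilde F_i(u)}{F_i(u)}
\le\eta\,a\ln\frac1a+\frac{2a}\eta\sum_{i\in B(u)}\frac{\delta_i}{F_i(u)} .
$$

Use $a\ln(1/a)\le1-a$ for $u\ge R'$, and $a\ln(1/a)\le a\ln T+1/T$ for $u<R'$. The first term then integrates to at most $\eta(U_1+LU_2+1/T)$. For the second term, use $\mathbb Ea\le\rho_0^F(u)\le P(u)$ and (4). We get

$$
\ell_{\tilde F}-\ell_F\le\eta\big(\ell+(L+1)\Phi+1/T\big)+8h/\eta. \tag{7}
$$

Adding (6) and (7) gives

$$
\ell-\ell_F\le\eta\big(3\ell+(L+5)\Phi+1/T\big)+20Lh/\eta .
$$

Substituting (5) and using $L+8\le4L$ proves the proposition. ∎

### A.3 An unknown common deadline law

Let $t\ge2$. Let $\nu$ be the true law, $\hat\nu$ the empirical law used for planning, and $\delta_0=L/(t-1)$. Consider the $2k$ events $E$ of the form $\{D=n\}$ or $\{D\ge n\}$. By Chernoff's bound, with probability at least $1-4ke^{-L}\ge1-1/T$, all of them satisfy $d(\nu(E),\hat\nu(E))^2\le\delta_0$. Assume this and (1).

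Keep the learner's policy fixed, and let $\gamma(n)$ and $h(n)$ be the quantities of Section A.2 when the deadline is $n$. Write $\gamma,h$ for their averages under $\nu$, and $\hat\gamma,\hat h$ for their averages under $\hat\nu$. We have $\gamma(n)\le1$, while $h(n)$ is nondecreasing and at most $2k$. Apply (2) to the events $\{D=n\}$ for $\gamma$, and to the events $\{D\ge n\}$ for $h$. This gives

$$
\hat\gamma\le2\gamma+2k\delta_0,\qquad\hat h\le2h+4k\delta_0 .
$$

Let $\pi^*$ be optimal for $F$ and $\nu$. Let $\phi(n)$ be its expected best value after $n$ steps, minus that of the learner's policy. Then $\Delta:=\sum_n\nu(n)\phi(n)\ge0$ is the regret before the free measurements.

Run both policies on the same vector and condition on the learner's first $n$ steps. Lemma A.4, applied to the remaining cells, gives $\phi(n)\le2\gamma(n)$. Hence

$$
\sum_n\nu(n)|\phi(n)|=2\sum_n\nu(n)\phi(n)^+-\Delta\le4\gamma .
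$$

By (2), $\Delta\le\sum_n\hat\nu(n)\phi(n)+4\eta\gamma+2k\delta_0/\eta$. Proposition A.5, applied with the law $\hat\nu$, bounds the sum. We conclude that

$$
\Delta\le17\eta L^3\gamma+\frac{5L^2}T+\frac{40Lh}\eta+k\delta_0\Big(16\eta L^3+\frac{82L}\eta\Big). \tag{8}
$$

For announced laws, Proposition A.5 gives (8) directly, with $\delta_0=0$.

### A.4 The gain, and the sum over users

Let $C$ be the set of free measurements, and put $h'=\mathbb E\sum_{i\in C}\delta_i$. For $s\ge1$, any set of at most $2k$ cells splits into at most $3k/s$ sets of size at most $s$. The choice of $C$ therefore gives

$$
\mathbb E\int_R^1\Big(1-\prod_{i\in C}\tilde F_i(u)\Big)du\ge\frac{s\gamma}{3k}.
$$

This also holds trivially for $s=0$.

Squared Hellinger distance is subadditive over products and does not increase under maps. So (2) yields

$$
1-\prod_{i\in C}\tilde F_i(u)\le2\Big(1-\prod_{i\in C}F_i(u)\Big)+2\sum_{i\in C}\delta_i .
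$$

The true expected gain from $C$ is thus at least $s\gamma/(6k)-h'$.

Subtract this gain from (8) and sum over users. Each measurement of a cell raises its count by one, so

$$
\mathbb E\sum_t(h+h')\le K\big(2+4L(1+\ln T)\big)\le4KL^2 .
$$

Also $\sum_{t\ge2}\delta_0\le L^2$. The first user and the failures of the confidence events cost at most $3$ in total. Therefore

$$
\mathrm{Reg}(T)\le\Big(17\eta L^3-\frac s{6k}\Big)^+T+O\Big(\frac{KL^3}\eta+\eta KL^5\Big).
$$

For $s\ge1$, the choice $\eta=s/(102kL^3)$ gives $O(L^6Kk/s)$. For $T\ge K$, the choice $\eta=\frac16\sqrt{K/T}$ gives $O(L^5\sqrt{KT})$. For $T<K$, the regret is at most $T\le\sqrt{KT}$. The algorithm does not use $\eta$, so these bounds hold simultaneously. ∎

## Appendix B. Proof of Theorem 5.2

Fix a comparator $\pi^*$ and condition on all deadlines. Suppose that $b_0$ blocks are completed by time $T$. The policy $\pi_b$ depends only on $\xi_1,\dots,\xi_{b-1}$, so it is independent of $\xi_b$ and $\zeta$.

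**Comparison with $\pi^*$.** For every incomplete history $H$ and unmeasured cell $i$, the update rule gives

$$
\sum_{b\le b_0}\big[W_b(H,(i,\xi_{b,i}))-W_b(H)\big]=\frac1\theta\ln\frac{\pi_{b_0+1}(i\mid H)}{\pi_1(i\mid H)}\le\frac{\ln K}\theta. \tag{9}
$$

Let $H_0,\dots,H_k$ be the histories of $\pi^*$ on an independent vector $X^*\sim F$. Condition on $\pi_b$, on $H_n$, and on the next cell $i$ chosen by $\pi^*$. The function $x\mapsto W_b(H_n,(i,x))$ does not involve $\xi_{b,i}$. Both $\xi_{b,i}$ and $X_i^*$ are independent of this function and have law $F_i$. Hence

$$
\mathbb EW_b(H_n,(i,\xi_{b,i}))=\mathbb EW_b(H_{n+1}).
$$

Apply (9) at $H_0,\dots,H_{k-1}$, take expectations, and telescope. Since $W_b(H_k)=f_b(H_k)$,

$$
\sum_{b\le b_0}\mathbb E\big[f_b(H_k)-W_b(\emptyset)\big]\le\frac{k\ln K}\theta. \tag{10}
$$

**The cost of randomization.** Let $H,H'$ be two complete runs of $\pi_b$ on $\xi_b$, with independent internal randomness. For each user $t$ in block $b$, put

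$$
a_t=\mathbb ER_t(H),\qquad e_t=\mathbb E\big(R_t(H')-R_t(H)\big)^+ .
$$

Condition on $\pi_b$ and $\xi_b$. Since $e^y\le1+y+y^2$ for $|y|\le1$, the value $W_b(\emptyset)$ is at most the mean of $f_b(H)$ plus $\theta$ times its variance. This variance equals $\mathbb E[((f_b(H')-f_b(H))^+)^2]$, which is at most $\mathbb E(f_b(H')-f_b(H))^+$. Removing the conditioning gives

$$
2m\,\mathbb EW_b(\emptyset)\le\sum_{t\in\text{block }b}(a_t+\theta e_t). \tag{11}
$$

**The shadow run pays this cost.** Let $S$ be the set that user $t$ measures by its deadline, and let $R$ be its best value. Then $\mathbb ER=a_t$. With probability $1/2$, independently of this run, the user makes a shadow run.

Replacing the unmeasured values by those of $\zeta$ does not change the joint law of the first run and the value vector. So if $A$ is the set of cells outside $S$ visited by the shadow run, then

$$
\mathbb E\big(\max_{i\in A}\zeta_i-R\big)^+=e_t .
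$$

Condition on $\pi_b$ and the first run. Lemma A.4 then shows that $\mathbb E(\max_{i\in A}X_{t,i}-R)^+\ge e_t/2$. The user measures the best cell of $A$ with probability at least $s/k$. Consequently,

$$
\mathbb Er_t\ge a_t+\frac12\cdot\frac sk\cdot\frac{e_t}2=a_t+\theta e_t .
$$

By (10) and (11), the regret over complete blocks is at most $2mk\ln K/\theta=8mk^2\ln K/s$. The initial survey and the last incomplete block add at most $3m$. Since $m\le2K/s$ and $K\ge2$, the total is at most $25K(k/s)^2\ln K$. Averaging over the deadlines completes the proof. ∎

## Appendix C. Proof of Theorem 5.3

Put

$$
\alpha=\min\Big\{1,\max\Big\{\frac{16s}k,\sqrt{\frac KT}\Big\}\Big\},\qquad
\lambda=\frac1{512}\min\Big\{1,\frac K{\alpha^2T}\Big\}.
$$

Declare each cell *good* independently with probability $k/K$. A good cell has value $0$ with probability $e^{-\lambda/k}$. Any other cell has value $0$ with probability $e^{-(1-\alpha)\lambda/k}$. Otherwise the value is $1$.

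The number $N$ of good cells has mean $k$ and variance at most $k$. Hence

$$
\mathbb E\min\{k,N\}=k-\tfrac12\mathbb E|N-k|\ge k/2 .
$$

**The regret of one user.** Given the past and the learner's randomness, let $M_t$ be the set that user $t$ measures if all results are zero. Then $|M_t|\le k+s\le2k$, and the reward is zero exactly when all cells of $M_t$ are zero. Let $Q_t$ be the number of good cells in $M_t$.

Measuring the best $k$ cells fails with probability $e^{-x}$, and the learner fails with probability at least $e^{-y}$, where

$$
x=\frac\lambda k\big[(1-\alpha)k+\alpha\min\{k,N\}\big],\qquad
y=\frac\lambda k\big[(1-\alpha)(k+s)+\alpha Q_t\big].
$$

We have $e^{-y}-e^{-x}\ge e^{-x}(x-y)$ and $\frac12\le e^{-x}\le1$. So the regret of user $t$, averaged over instances, is at least

$$
\frac\lambda k\Big[\frac{\alpha k}4-\alpha\,\mathbb EQ_t-s(1-\alpha)\Big]. \tag{12}
$$

**Few good cells are found.** Let $\mathbb P_{i,1}$ and $\mathbb P_{i,0}$ be the laws of the whole experiment conditional on cell $i$ being good and not good, respectively. Since $k/K\le1/2$, we have $\mathbb P_{i,0}\le2\,\mathbb P$.

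Each measurement is the indicator that a Poisson variable is positive. By data processing, one measurement of cell $i$ contributes a divergence of at most

$$
\mathrm{KL}\big(\mathrm{Poi}((1-\alpha)\lambda/k)\,\big\|\,\mathrm{Poi}(\lambda/k)\big)\le\alpha^2\lambda/k .
$$

Let $n_i$ be the total number of measurements of cell $i$, so that $\sum_in_i\le2kT$. The chain rule and Pinsker's inequality give

$$
\mathbb P_{i,1}(i\in M_t)\le2\,\mathbb P(i\in M_t)+\sqrt{\alpha^2\lambda\,\mathbb En_i/k}.
$$

Multiply by $k/K$, sum over $i$, and apply Cauchy–Schwarz:

$$
\mathbb EQ_t\le k\Big[\frac{4k}K+\sqrt{\frac{2\alpha^2\lambda T}K}\Big]\le\frac k8 .
$$

The choice of $\alpha$ ensures that $s(1-\alpha)\le\alpha k/16$. So (12) is at least $\alpha\lambda/16$, and the average total regret is at least

$$
\frac{T\alpha\lambda}{16}=2^{-13}\min\Big\{\alpha T,\frac K\alpha\Big\}\ge2^{-17}\min\Big\{T,\sqrt{KT},\frac{Kk}s\Big\}.
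$$

Some fixed set of good cells attains at least this average. ∎
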